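# A Short Proof of the Oracle Inequality for Covariance-engaged Classification of Sets

Claude

*Autonomous unpublished manuscript*

*Abstract:* The CLIPS classifier of Ren, Jung and Qiao labels a set of high-dimensional Gaussian observations by a quadratic rule, fitted by linear programming and a one-parameter logistic regression. Its main guarantee is an oracle inequality for the misclassification risk. We give one short proof of this inequality for independent, short-range dependent and long-range dependent observations, with the original rates. The constant coefficient is located by checking the sign of the logistic score at two points. This requires only the average error of the fitted discriminant over the training data, which is controlled deterministically by the moment bounds already needed for the linear programs. The probabilistic input is Hoeffding's inequality and one elementary Gaussian lemma, proved here. The argument also shows that sample splitting is unnecessary.

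*Key words and phrases:* Linear programming, long-range dependence, oracle inequality, quadratic discriminant analysis, set classification.

## 1. Introduction

In set classification, a label belongs to a whole group of observations, such as the nuclei imaged from one tissue sample. Ren, Jung and Qiao (2022), hereafter RJQ, proposed the Covariance-engaged LInear Programming Set (CLIPS) classifier for this task. Their main result bounds its excess risk. It is Theorem 6 of their paper when the observations in a set are independent, and Theorem 4 in Section S1 of their supplement when the observations form a time series.

The linear programs in CLIPS come from Cai, Liu and Luo (2011) and Cai and Liu (2011). Related risk bounds for sparse quadratic discriminant analysis appear in Jiang, Wang and Leng (2018) and Cai and Zhang (2021), for other estimators and for single observations. We know of no proof of the CLIPS inequality besides that of RJQ.

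The hardest part of their proof concerns the constant coefficient. They condition on one half of the sample, bound the error of the fitted discriminant uniformly over the other half, and compare values of the logistic loss through the self-concordance inequality of Bach (2010). They then bound a random second derivative from below and invert a nonlinear inequality. Time series require a second group of lemmas, based on the Hanson–Wright inequality and on estimates of Chen, Xu and Wu (2016).

In this work we shorten the proof in three ways.

1. The derivative of the logistic loss is increasing, so its signs at two fixed points locate the minimizer. Only the population curvature is needed. Self-concordance, the empirical curvature bound and the inversion all disappear.
2. That derivative is an average, so an average bound on the discriminant error suffices. Such a bound follows from the sample second moments by Cauchy–Schwarz. This removes the uniform bound over training sets and the need for two independent batches.
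3. Dependence matters only through the autocovariances of scalar projections. One chi-squared calculation therefore serves every dependence regime, for both the training data and the test set.

The individual devices are classical. The sign argument for monotone estimating equations goes back at least to Huber (1964); see also van der Vaart (1998, Lemma 5.10). Polarization is used for sample covariances by Bickel and Levina (2008), and under dependence by Basu and Michailidis (2015). Our chi-squared bound is a cruder form of Lemma 1 of Laurent and Massart (2000). The cone inequality, as in Candès and Tao (2007), replaces an auxiliary thresholding argument of RJQ. The feasibility argument for the linear programs and the final passage from discriminant error to risk follow RJQ, and are written out in full.

Sections 2 and 3 describe the model and the classifier. Section 4 states the results, and Sections 5 and 6 contain the proofs.

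## 2. Set Classification

The training pairs $(\mathcal X_i,\mathcal Y_i)$, $i=1,\dots,N$, and the test pair $(\mathcal X^\dagger,\mathcal Y^\dagger)$ are independent copies of $(\mathcal X,\mathcal Y)$. Here $\mathcal X=\{X_1,\dots,X_M\}\subset\mathbb R^p$ with $p\ge2$, and $\mathrm{pr}(\mathcal Y=k)=\pi_k$ for $k=1,2$. The size $M$ is independent of $\mathcal Y$ and has mean $m_0$.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_{\ell_1}$ is the largest absolute column sum.

### 2.1 Independent and Time Series Structures

Given $M$ and $\mathcal Y=k$, each $X_j$ has distribution $N(\mu_k,\Sigma_k)$, and one of two models holds.

* **Model I.** The $X_j$ are independent.
* **Model TS.** $X_j=\mu_k+\sum_{t\ge0}A_{kt}\xi_{j-t}$ with independent $\xi_t\sim N(0,I_p)$. Every row of $A_{kt}$ has Euclidean norm at most $C_{TS}(1+t)^{-\nu}$, for a fixed $\nu>1/2$.

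**Condition 1.** The eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[C_e^{-1},C_e]$.

**Condition 2.** $c_mm_0\le M\le C_mm_0$ almost surely, where $c_m>0$.

**Condition 3.** $\min(\pi_1,\pi_2)\ge C_\pi>0$.

The effect of dependence is summarized by two numbers. In Model I let $w=v=1/m_0$. In Model TS let

$$
w=\begin{cases}m_0^{-1},&\nu>1,\\ m_0^{-1}\log^2m_0,&\nu=1,\\ m_0^{1-2\nu},&\nu<1,\end{cases}
\qquad
v=\begin{cases}m_0^{-1},&\nu>3/4,\\ m_0^{-1}\log m_0,&\nu=3/4,\\ m_0^{2-4\nu},&\nu<3/4,\end{cases}
$$

where $\log m_0$ is read as $\max(1,\log m_0)$.

### 2.2 The Oracle Classifier

Put $\nabla=\Sigma_2^{-1}-\Sigma_1^{-1}$, $\beta_k=\Sigma_k^{-1}\mu_k$, $\beta=\beta_1-\beta_2$, and

$$
Z=\frac1M\Big\{\log\frac{\pi_1}{\pi_2}+\sum_{j=1}^M\big(\beta^TX_j+X_j^T\nabla X_j/2\big)\Big\}.\tag{2.1}
$$

Let $Y=2-\mathcal Y$ and $\psi(x)=e^x/(1+e^x)$. Note that $0<\psi'\le1$ and $|\psi''|\le1$. The population logistic loss $\mathbb E[\log(1+e^{M(\theta+Z)})-YM(\theta+Z)]$ has derivative

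$$
\Psi(\theta)=\mathbb E f_\theta(\mathcal X,\mathcal Y),\qquad f_\theta(\mathcal X,\mathcal Y)=M\{\psi(M(\theta+Z))-Y\}.
$$

The function $\Psi$ is continuous and increases strictly from $-\pi_1m_0$ to $\pi_2m_0$, so it has a unique zero $\beta_0^*$. The oracle classifier is $2-\mathbb 1\{g>0\}$ with $g=\beta_0^*+Z$. We denote its misclassification probability by $R^*$.

In Model I, Bayes' formula gives $\mathbb E(Y\mid\mathcal X)=\psi(M(\beta_0+Z))$, where

$$
\beta_0=\{\log(|\Sigma_2|/|\Sigma_1|)-\mu_1^T\beta_1+\mu_2^T\beta_2\}/2 .
$$

Hence $\beta_0^*=\beta_0$, and $R^*$ is the Bayes risk $R_B$. In Model TS, $\beta_0^*$ and $R^*$ are the quantities $\beta_{0,TS}$ and $R_{B,TS}$ of RJQ.

## 3. Methodologies

CLIPS uses a batch $\mathcal I$ of training sets for the quadratic and linear coefficients, and a batch $\mathcal J$ for the constant. RJQ split the sample in half. We allow halves chosen independently of the data, random halves of each class, or $\mathcal I=\mathcal J=\{1,\dots,N\}$. Let $\hat\pi_k$ be the proportion of class $k$ in either batch or in the whole sample.

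Pool the observations of class $k$ in $\mathcal I$. Let $\hat\mu_k$ and $\hat\Sigma_k$ be their mean and covariance matrix, with the number of observations as divisor. Take any solutions of

$$
\tilde\Omega_k\in\operatorname{argmin}\{\|\Omega\|_1:\ \|\hat\Sigma_k\Omega-I_p\|_\infty\le\lambda_1\},\tag{3.1}
$$

$$
(\tilde\beta_1,\tilde\beta_2)\in\operatorname{argmin}\{\|\theta_1-\theta_2\|_1:\ \|\hat\Sigma_k\theta_k-\hat\mu_k\|_\infty\le\lambda_2,\ \|\theta_k\|_1\le C_\beta,\ k=1,2\}.\tag{3.2}
$$

Set $\tilde\beta=\tilde\beta_1-\tilde\beta_2$. Obtain $\breve\nabla$ from $\tilde\Omega_2-\tilde\Omega_1$ by setting to zero all entries of absolute value at most $\lambda_1'$, and put $\tilde\nabla_{ij}=\min(\breve\nabla_{ij},\breve\nabla_{ji})$.

Define $\tilde Z$ by (2.1) with $\hat\pi_k,\tilde\beta,\tilde\nabla$ in place of $\pi_k,\beta,\nabla$. The estimator $\tilde\beta_0$ minimizes

$$
\ell(\theta)=\frac1{|\mathcal J|}\sum_{i\in\mathcal J}\Big[\log\big(1+e^{M_i(\theta+\tilde Z_i)}\big)-Y_iM_i(\theta+\tilde Z_i)\Big].
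$$

The CLIPS classifier is $2-\mathbb 1\{\tilde g>0\}$ with $\tilde g=\tilde\beta_0+\tilde Z$. Its misclassification probability given the training data is $\tilde R$.

## 4. Theoretical Properties of CLIPS

Fix $L>0$ and put $\eta=\sqrt{(\log p)/N}$. The constants $C$ and $C_g$, and those implied by $\lesssim$, depend only on $L,C_e,c_m,C_m,C_\pi$ and the constants $C_\beta,C_\mu,C_{\log}$ below. In Model TS they may also depend on $C_{TS}$ and the fixed exponent $\nu$. The constant $c_0>0$ is sufficiently small in terms of these quantities and of $\delta_0$ below. All statements apply to both models.

We begin with the quadratic and linear coefficients.

**Theorem 1.** *Suppose that Conditions 1–3 hold and $\log p\le c_0N$. Let $\nabla$ and $\beta$ have at most $s_q$ and $s_l$ nonzero entries, respectively. Assume $\|\Sigma_k^{-1}\|_{\ell_1}\le C_{\ell_1}$, $\|\beta_k\|_1\le C_\beta$ and $\|\mu_k\|\le C_\mu$ for $k=1,2$. For a sufficiently large $C$, let*

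$$
\lambda_1\ge CC_{\ell_1}\sqrt v\,\eta,\qquad\lambda_1'\ge8C_{\ell_1}\lambda_1,\qquad\lambda_2\ge C\sqrt w\,\eta .
$$

*Then, with probability $1-O(p^{-L})$,*

$$
\operatorname{supp}\tilde\nabla\subset\operatorname{supp}\nabla,\qquad\|\tilde\nabla-\nabla\|_\infty\le2\lambda_1',\qquad\|\tilde\nabla-\nabla\|_1\le2s_q\lambda_1',
$$

$$
\|\tilde\beta-\beta\|_1\le8C_{\ell_1}s_l\lambda_2,\qquad\|\tilde\beta-\beta\|\le6C_{\ell_1}\sqrt{s_l}\,\lambda_2 .
$$

The constant coefficient requires curvature of the population loss at its minimizer.

**Condition 4.** $\mathbb E\,\psi'(M(\beta_0^*+Z))\ge C_{\log}>0$.

**Remark 1.** In Model I this says $\mathbb E\operatorname{Var}(\mathcal Y\mid\mathcal X)\ge C_{\log}$, which is Condition 4 of RJQ. In Model TS it is Condition 1 of their supplement. The formula there is printed with $\beta_0$, but the condition is introduced and applied at $\beta_{0,TS}$.

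**Theorem 2.** *Let $\rho_N=s_q\lambda_1'+C_{\ell_1}\sqrt{s_l}\,\lambda_2+\eta/m_0$. Suppose that the assumptions of Theorem 1 and Condition 4 hold, and that $m_0\rho_N\le c_0$. Then $|\tilde\beta_0-\beta_0^*|\lesssim\rho_N$ with probability $1-O(p^{-L})$.*

We turn to the risk. Let $F_{k,m}$ be the distribution function of $g$ given $\mathcal Y=k$ and $M=m$. For a fixed $\delta_0>0$, put

$$
d_N=\max_{k,m}\ \sup_{|t|\le\delta_0}F_{k,m}'(t),
$$

with $d_N=\infty$ if one of these derivatives fails to exist. Let $s_*=\sqrt{s_l}$ in Model I and $s_*=s_l$ in Model TS, and define

$$
\kappa_N=(1+w\log p)\,s_q\lambda_1'+\big(1+\sqrt{w\log p}\big)\,C_{\ell_1}s_*\lambda_2+\eta/m_0\ \ge\ \rho_N .
$$

**Condition 5.** $m_0\kappa_N\le c_0$.

**Theorem 3 (the oracle inequality of RJQ).** *Under the assumptions of Theorem 1 and Conditions 4 and 5, with probability $1-O(p^{-L})$,*

$$
\tilde R\le R^*+C_g(\kappa_Nd_N+p^{-L}).
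$$

**Remark 2.** In Model I, $\kappa_N$ is the rate in Theorem 6 of RJQ. In Model TS their quantities $U_\nabla$ and $U_\beta$ equal $w\log p$ and $\sqrt{w\log p}$, so $\kappa_N$ is their $\kappa_{N,TS}$. Theorem 3 thus contains both oracle inequalities, including the boundary cases $\nu=1$ and $\nu=3/4$. It does not need sample splitting, the assumption $\kappa_Nd_N\le c_0$, or the relation $p\ge N$ used in the proof of their Lemma 5.

**Remark 3.** The time series proof of RJQ uses that the oracle score at $\beta_{0,TS}$ has mean zero conditionally on the observed sets; see their (S2.36). The logistic model is generally misspecified under dependence, and the definition of $\beta_{0,TS}$ gives only the unconditional identity $\Psi(\beta_0^*)=0$. Our proof uses only the latter.

## 5. Proofs of Main Results

We use Hoeffding's (1963) inequality in the following form. An average of $n$ independent variables, each bounded in absolute value by $B$, is within $B\sqrt{2x/n}$ of its mean with probability at least $1-2e^{-x}$.

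The other probabilistic tool is the next lemma, proved in Section 6. Let $\|u\|_*$ denote $\|u\|$ in Model I and $\|u\|_1$ in Model TS.

**Lemma 1.** *Assume Conditions 1 and 2. Pool $r$ independent sets from class $k$, and write $\operatorname{ave}$ for the average over the pooled observations. Let $\bar X=\operatorname{ave}X$ and $G=\operatorname{ave}(X-\mu_k)(X-\mu_k)^T$. Conditionally on the set sizes:*

*(i) for each fixed $u$, $\ |u^T(\bar X-\mu_k)|\lesssim\|u\|_*\sqrt{w(\log p)/r}$ with probability at least $1-2p^{-L-2}$;*

*(ii) $\|G-\Sigma_k\|_\infty\lesssim\sqrt{v(\log p)/r}+w(\log p)/r$ with probability at least $1-4p^{-L}$.*

The definitions of $w$ and $v$ give $w^2\lesssim v\lesssim w\lesssim1$. Throughout, write $h=\tilde\beta-\beta$ and $H=\tilde\nabla-\nabla$.

### Proof of Theorem 1

By Hoeffding's inequality, with probability $1-O(p^{-L})$ the class proportions in $\mathcal I$, in $\mathcal J$ and in the whole sample are within $O(\eta)$ of $\pi_k$. (Halving each class changes the proportions by $O(1/N)$.) Since $\eta^2\le c_0$, each batch then contains $\gtrsim N$ sets of each class. In this proof and the next we condition on such labels and batches. The sets remain independent, each with the law of its class.

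Apply Lemma 1 to each class in each batch, using the coordinate vectors in (i). The sample covariance matrix is $G-(\bar X-\mu_k)(\bar X-\mu_k)^T$, and $w\eta^2\lesssim\sqrt v\,\eta$. Let $G_k$ be the matrix $G$ for class $k$ in $\mathcal J$. With probability $1-O(p^{-L})$ we obtain $\|\hat\mu_k-\mu_k\|_\infty\lesssim\sqrt w\,\eta$ and

$$
\epsilon:=\max_{k}\max\{\|\hat\Sigma_k-\Sigma_k\|_\infty,\ \|G_k-\Sigma_k\|_\infty\}\lesssim\sqrt v\,\eta .
$$

For $C$ large and $c_0$ small, this gives

$$
\epsilon\le1,\qquad C_{\ell_1}\epsilon\le\lambda_1,\qquad C_\beta\epsilon+\|\hat\mu_k-\mu_k\|_\infty\le\lambda_2\quad(k=1,2).\tag{5.1}
$$

The rest is deterministic. By (5.1), $\Sigma_k^{-1}$ is feasible in (3.1) and $(\beta_1,\beta_2)$ is feasible in (3.2). Problem (3.1) separates over columns, so each column of $\tilde\Omega_k$ has $\ell_1$ norm at most $C_{\ell_1}$. For any vectors $\theta$ and $a$,

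$$
\|\theta-\Sigma_k^{-1}a\|_\infty\le C_{\ell_1}\|\Sigma_k\theta-a\|_\infty\le C_{\ell_1}\big(\epsilon\|\theta\|_1+\|\hat\Sigma_k\theta-a\|_\infty\big).
$$

Take $(\theta,a)=(\tilde\Omega_ke_j,e_j)$, with $e_j$ a coordinate vector, and then $(\theta,a)=(\tilde\beta_k,\mu_k)$. By (5.1),

$$
\|\tilde\Omega_k-\Sigma_k^{-1}\|_\infty\le2C_{\ell_1}\lambda_1,\qquad\|\tilde\beta_k-\beta_k\|_\infty\le2C_{\ell_1}\lambda_2 .
$$

Thus $\tilde\Omega_2-\tilde\Omega_1$ is entrywise within $\lambda_1'$ of $\nabla$. Thresholding removes every entry outside $\operatorname{supp}\nabla$ and leaves errors of at most $2\lambda_1'$. Symmetrization preserves both properties because $\nabla$ is symmetric. This proves the claims about $\tilde\nabla$.

Let $T=\operatorname{supp}\beta$. Minimality in (3.2) gives $\|\beta+h\|_1\le\|\beta\|_1$, and hence $\|h_{T^c}\|_1\le\|h_T\|_1$. Therefore

$$
\|h\|_1\le2s_l\|h\|_\infty,\qquad\|h\|^2\le\|h\|_1\|h\|_\infty\le2s_l\|h\|_\infty^2 .
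$$

Since $\|h\|_\infty\le4C_{\ell_1}\lambda_2$, the claims about $\tilde\beta$ follow. $\square$

### Proof of Theorem 2

*Step 1: the average error on the training data.* This step is deterministic on the event (5.1). For any set,

$$
M(\tilde Z-Z)=\Delta_\pi+\sum_{j=1}^M\big(h^TX_j+X_j^THX_j/2\big),\tag{5.2}
$$

where $\Delta_\pi=\log(\hat\pi_1/\hat\pi_2)-\log(\pi_1/\pi_2)$ satisfies $|\Delta_\pi|\lesssim\eta$. For any pool of observations from class $k$, Cauchy–Schwarz gives, in the notation of Lemma 1,

$$
\operatorname{ave}|X^THX|\le\|H\|_1\max_j\operatorname{ave}(e_j^TX)^2\le2\|H\|_1\big(C_\mu^2+\|G\|_\infty\big),\tag{5.3}
$$

$$
\operatorname{ave}|h^TX|\le C_\mu\|h\|+(h^TGh)^{1/2}.\tag{5.4}
$$

Take the pool to be class $k$ in $\mathcal J$, so that $\|G_k\|_\infty\le C_e+1$. The $\ell_1$ constraints give $\|h\|_1\le4C_\beta$, hence $\epsilon\|h\|_1\le4\lambda_2$ by (5.1). Using Theorem 1 and $C_{\ell_1}\ge\lambda_{\max}(\Sigma_k^{-1})\ge C_e^{-1}$,

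$$
h^TG_kh\le C_e\|h\|^2+\epsilon\|h\|_1^2\le C_e\|h\|^2+4\lambda_2\|h\|_1\lesssim C_{\ell_1}^2s_l\lambda_2^2 .
$$

So (5.3) and (5.4) are both $\lesssim\rho_N$. The batch $\mathcal J$ contains at most $C_mm_0|\mathcal J|$ observations, and $\eta\le m_0\rho_N$. Thus (5.2) yields

$$
\frac1{|\mathcal J|}\sum_{i\in\mathcal J}M_i|\tilde Z_i-Z_i|\lesssim m_0\rho_N .\tag{5.5}
$$

*Step 2: the score at a fixed point.* Fix $\theta$ and let $\hat\Psi(\theta)=|\mathcal J|^{-1}\sum_{i\in\mathcal J}f_\theta(\mathcal X_i,\mathcal Y_i)$. The derivative $\ell'(\theta)$ is the same average with $\tilde Z_i$ in place of $Z_i$. Since $\psi$ is 1-Lipschitz, (5.5) gives $|\ell'(\theta)-\hat\Psi(\theta)|\lesssim m_0^2\rho_N$ on the event (5.1).

Given the labels and batches, the summands of $\hat\Psi(\theta)$ are independent and bounded in absolute value by $C_mm_0$. The conditional mean of $\hat\Psi(\theta)$ is $\Psi(\theta)=\sum_k\pi_k\mathbb E(f_\theta\mid\mathcal Y=k)$ with the weights $\pi_k$ replaced by the class proportions in $\mathcal J$. It therefore differs from $\Psi(\theta)$ by $O(m_0\eta)$. By Hoeffding's inequality, $|\hat\Psi(\theta)-\Psi(\theta)|\lesssim m_0\eta\le m_0^2\rho_N$ with probability at least $1-2p^{-L}$. Altogether, with probability $1-O(p^{-L})$,

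$$
|\ell'(\theta)-\Psi(\theta)|\le C_1m_0^2\rho_N,\tag{5.6}
$$

for a constant $C_1$ that does not depend on $\theta$.

*Step 3: the change of sign.* Since $\psi'$ is positive and 1-Lipschitz, Condition 4 gives

$$
\Psi'(\theta)=\mathbb E\big[M^2\psi'(M(\theta+Z))\big]\ge c_m^2m_0^2\big(C_{\log}-C_mm_0|\theta-\beta_0^*|\big).
$$

Put $t=4C_1\rho_N/(c_m^2C_{\log})$. As $m_0\rho_N\le c_0$, we have $C_mm_0t\le C_{\log}/2$. Integrating from $\Psi(\beta_0^*)=0$,

$$
\Psi(\beta_0^*+t)\ge2C_1m_0^2\rho_N,\qquad\Psi(\beta_0^*-t)\le-2C_1m_0^2\rho_N .
$$

Applying (5.6) at these two nonrandom points gives $\ell'(\beta_0^*-t)<0<\ell'(\beta_0^*+t)$ with probability $1-O(p^{-L})$. The function $\ell'$ is continuous and strictly increasing. Hence $\tilde\beta_0$ exists, is unique, and lies within $t$ of $\beta_0^*$. $\square$

### Proof of Theorem 3

Fix training data for which $|\Delta_\pi|\lesssim\eta$ and the conclusions of Theorems 1 and 2 hold. Such data have probability $1-O(p^{-L})$. Condition on $\mathcal Y^\dagger=k$ and $M^\dagger=m$, and apply Lemma 1 to the test set with $r=1$ and $u=h$. Since $v\lesssim w$, with probability at least $1-6p^{-L}$,

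$$
|h^T\bar X|\lesssim\big(1+\sqrt{w\log p}\big)\|h\|_*,\qquad\|G\|_\infty\lesssim1+w\log p .
$$

On this event, (5.2), (5.3) and Theorems 1 and 2 give

$$
|\tilde g-g|\le|\tilde\beta_0-\beta_0^*|+|\Delta_\pi|/m+|h^T\bar X|+\|H\|_1\big(C_\mu^2+\|G\|_\infty\big)\le C_2\kappa_N
$$

for a constant $C_2$. The two classifiers can then disagree only if $-C_2\kappa_N<g\le C_2\kappa_N$. Condition 5 and $m_0\ge1$ ensure that $C_2\kappa_N\le\delta_0$. So the conditional probability of disagreement is at most

$$
F_{k,m}(C_2\kappa_N)-F_{k,m}(-C_2\kappa_N)+6p^{-L}\le2C_2\kappa_Nd_N+6p^{-L}.
$$

Averaging over $k$ and $m$ completes the proof, because $\tilde R-R^*$ is at most the probability of disagreement. $\square$

## 6. Proof of the Supporting Lemma

### Proof of Lemma 1

Fix $u\ne0$ with $\|u\|_*\le1$. We first find $\gamma_j$ such that $|\operatorname{Cov}(u^TX_i,u^TX_{i+j})|\le\gamma_j$ within a set. In Model I, take $\gamma_j=C_e\mathbb 1\{j=0\}$.

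In Model TS this covariance is $\sum_{t\ge0}(A_{kt}^Tu)^T(A_{k,t+j}^Tu)$, and $\|A_{kt}^Tu\|\le C_{TS}(1+t)^{-\nu}$ by the triangle inequality. So we take $\gamma_j=C_{TS}^2\sum_{t\ge1}t^{-\nu}(t+j)^{-\nu}$. Splitting the sum at $t=j+1$,

$$
\gamma_j\lesssim(1+j)^{-\nu}\sum_{t=1}^{j+1}t^{-\nu}+\sum_{t>j+1}t^{-2\nu}\lesssim
\begin{cases}(1+j)^{-\nu},&\nu>1,\\(1+j)^{-1}\log(2+j),&\nu=1,\\(1+j)^{1-2\nu},&\nu<1.\end{cases}
$$

In both models, summing over $0\le j<C_mm_0$ gives

$$
\sum_j\gamma_j\lesssim m_0w,\qquad\sum_j\gamma_j^2\lesssim m_0v.\tag{6.1}
$$

Let $W\sim N(0,\Gamma)$ list the $n\ge c_mrm_0$ pooled values of $u^T(X-\mu_k)$. Different sets are independent. So by (6.1), every row of $\Gamma$ has absolute sum $\lesssim m_0w$ and sum of squares $\lesssim m_0v$. The vector $a$ of eigenvalues of $\Gamma/n$ therefore satisfies

$$
\|a\|_\infty\le\|\Gamma\|_{\ell_1}/n\lesssim w/r,\qquad\|a\|^2=\|\Gamma\|_F^2/n^2\lesssim v/r.\tag{6.2}
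$$

Put $x=(L+2)\log p$.

(i) The variable $u^T(\bar X-\mu_k)=\mathbf 1^TW/n$ is centered normal with variance at most $\|a\|_\infty$. Its absolute value exceeds $\sqrt{2x\|a\|_\infty}$ with probability at most $2e^{-x}$. The claim follows from (6.2) and homogeneity in $u$.

(ii) Diagonalizing $\Gamma$ shows that

$$
Q:=u^T(G-\Sigma_k)u=(\|W\|^2-\operatorname{tr}\Gamma)/n
$$

has the law of $\sum_ia_i(\zeta_i^2-1)$, with independent standard normal $\zeta_i$. For $|z|\le1/4$,

$$
\log\mathbb Ee^{z(\zeta_i^2-1)}=-z-\tfrac12\log(1-2z)\le2z^2 .
$$

With $1/s=\|a\|/\sqrt x+4\|a\|_\infty$, Markov's inequality gives $\mathrm{pr}(\pm Q>3x/s)\le\exp(-3x+2s^2\|a\|^2)\le e^{-x}$. By (6.2), with probability at least $1-2e^{-x}$,

$$
|Q|\le3\|a\|\sqrt x+12\|a\|_\infty x\lesssim\sqrt{v(\log p)/r}+w(\log p)/r .
$$

Apply this to the at most $2p^2$ nonzero vectors $u_\pm=(e_i\pm e_j)/2$, all of which satisfy $\|u_\pm\|_*\le1$. The $(i,j)$ entry of $G-\Sigma_k$ equals $u_+^T(G-\Sigma_k)u_+-u_-^T(G-\Sigma_k)u_-$, so a union bound proves (ii). $\square$
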